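# Thompson Sampling with Multiple Plays Is Asymptotically Optimal Exactly for Gross Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) attains the asymptotic regret lower bound when any $L$ of $K$ Bernoulli arms may be selected in each round. We determine the combinatorial structures for which this remains true. A known valuation specifies which sets of arms are feasible and what bonus each set carries. We prove that TS attains the Graves–Lai lower bound for all means and all known arm costs if and only if the valuation satisfies the gross substitutes condition, after arms that always occur together are merged. For constraints on sets of a fixed size, this is the matroid condition. Outside this class, every optimistic algorithm is suboptimal on some instance. We also determine how much TS can lose. On every instance its asymptotic regret is at most $40\kappa$ times the lower bound, where $\kappa\le K$ measures the complementarity of the valuation, and ratios arbitrarily close to $K$ occur.

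## 1. Introduction

In the stochastic multi-armed bandit (MAB) problem, a forecaster repeatedly chooses among $K$ sources of random reward, called arms, and learns about an arm only by drawing it. The loss relative to the best fixed choice is the regret. Lai and Robbins (1985) identified the smallest coefficient of $\log T$ that the regret of a consistent algorithm can have after $T$ rounds. Two simple principles attain this coefficient. One is optimism, as in KL-UCB (Cappé et al., 2013). The other is Thompson sampling (TS) (Thompson, 1933; Kaufmann et al., 2012; Agrawal and Goyal, 2013).

Neither principle plans its exploration: each selects something that might still be best. With one play per round, nothing else is worth selecting. When a round reveals several arms, however, an action known to be bad can be the cheapest source of information about another action.

### 1.1 Multiple plays with a combinatorial structure

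Applications with multiple plays usually restrict which arms can be combined.

- **Example 1 (advertisements with quotas):** a page shows $L$ advertisements, with a limit on the number from each category. Each advertisement may have a known display fee.
- **Example 2 (channel assignment):** several users share several channels. Each user–channel pair is an arm, and the selected pairs must form a matching.

Anantharam et al. (1987) gave the lower bound for selecting any $L$ arms. Komiyama, Honda and Nakagawa (2015) proved that multiple-play TS (MP-TS) attains it, and suggested their analysis as a step toward tight regret bounds that depend on the combinatorial structure. Luedtke et al. (2019) covered tied means and budgets. For matroids, algorithms based on KL-UCB attain the lower bound (Talebi and Proutiere, 2016; Nguyen and Dam, 2026), and TS is known to have the right order of regret (Wang and Chen, 2018).

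For general structures, the known bounds for TS are sums of inverse gaps (Wang and Chen, 2018; Perrault et al., 2020). These can exceed the lower bound of Graves and Lai (1997) by an arbitrarily large factor. Algorithms designed to attain that bound solve its optimization problem explicitly (Combes et al., 2017; Cuvelier et al., 2021).

On the negative side, Lattimore and Szepesvári (2017) showed that optimism can lose an unbounded factor in two-dimensional linear bandits. Wagenmaker et al. (2021) constructed a Gaussian semi-bandit on which it loses a factor of order $\sqrt K$, and sketched the same conclusion for TS. To our knowledge, neither the boundary between success and failure nor the largest loss of TS relative to the lower bound has been determined.

**Contribution:** We answer both questions for Bernoulli rewards.

- **A necessary and sufficient condition.** MP-TS is asymptotically optimal for all means and costs exactly when the structure satisfies the gross substitutes condition of Kelso and Crawford (1982), with inseparable arms merged. The same condition decides whether any optimistic algorithm can be optimal. Example 1 satisfies it. Example 2 violates it already with three users and three channels.
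- **The loss on arbitrary structures.** MP-TS is within a factor $40\kappa\le 40K$ of the lower bound on every instance. Its worst ratio over instances with $K$ arms lies between $K$ and $40K$.
- **An analysis through the geometry of the actions.** We show that MP-TS explores only where its confidence region touches the boundary of the region in which the optimal action stays optimal. This reduces the regret analysis to a study of edges and triangles of a polyhedron.

## 2. Problem Setup

Arm $i\in[K]$ has Bernoulli rewards with unknown mean $\mu_i\in(0,1)$. Rewards are independent across arms and draws. The forecaster knows a *valuation* $v:2^{[K]}\to\mathbb R\cup\{-\infty\}$. A set $A$ with $v(A)>-\infty$ is an *action*, and we assume that every arm belongs to some action.

In round $t$ the forecaster selects an action $I(t)$, observes the reward of each of its arms, and receives their sum plus $v(I(t))$. For $x\in\mathbb R^K$ write

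$$x(A)=\sum_{i\in A}x_i,\qquad f(A,x)=v(A)+x(A),\qquad \Phi(x)=\max_A f(A,x).$$

The gap of an action and the regret are

$$\Delta_A=\Phi(\mu)-f(A,\mu),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\Delta_{I(t)}.$$

Several actions may be optimal. The usual combinatorial semi-bandit is the case $v\in\{0,-\infty\}$. Known *costs* $c\in\mathbb R^K$ change the valuation to $v^c(A)=v(A)-c(A)$.

Two arms are equivalent if every action contains both or neither. The equivalence classes are called *bundles*. For a bundle $G$, put $\delta_G=\min_{A\supseteq G}\Delta_A$. Let $N_i(t)$ and $N_G(t)$ count the draws of arm $i$ and of bundle $G$ before round $t$.

Let $d(p,q)$ be the Bernoulli KL divergence, and let $H_i=1-\mu_i$. A vector $h$ is *admissible* if $0\le h_i<H_i$ for all $i$. For such a vector define

$$d_i(h_i)=d(\mu_i,\mu_i+h_i),\qquad J_t(h)=\sum_i N_i(t)\,d_i(h_i).$$

Thus $J_t(h)$ measures the information collected against the means $\mu+h$. Each $d_i$ is increasing and strictly convex, with $d_i(0)=d_i'(0)=0$. We will use the identity

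$$d_i(y)=\Big[y-\mu_i\log\Big(1+\frac y{\mu_i}\Big)\Big]+H_i\,\varphi\Big(\frac y{H_i}\Big),\qquad \varphi(z)=-\log(1-z)-z. \tag{1}$$

## 3. Regret Bounds

This section recalls the lower bound and introduces the structural notions that decide whether TS attains it.

### 3.1 Lower bound for a general valuation

An algorithm is *strongly consistent* for $v$ if $\mathbb E[\mathrm{Reg}(T)]=o(T^a)$ for every $\mu$ and every $a>0$. An arm is *free* if it belongs to an optimal action. An admissible $h$ is *confusing* if it vanishes on the free arms and $h(A)>\Delta_A$ for some action $A$. The Graves–Lai constant (Graves and Lai, 1997; Combes et al., 2015) is

$$C(v,\mu)=\inf\Big\{\sum_A n_A\Delta_A:\ n\ge0,\ \ \sum_A n_A\sum_{i\in A}d_i(h_i)\ge1\ \text{ for all confusing }h\Big\}. \tag{2}$$

We need the Lai–Robbins argument in the following form.

**Lemma 1.** *Consider a strongly consistent algorithm. Let $h$ be admissible with $h(A)>\Delta_A$ for some action $A$, and let $\eta\in(0,1)$. With probability tending to one as $T\to\infty$,*

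$$J_t(h)>(1-\eta)\log t\qquad\text{for all }t\in[T^\eta,T].$$

It follows that $\liminf\mathbb E[\mathrm{Reg}(T)]/\log T\ge C(v,\mu)$. At each fixed $\mu$, strongly consistent algorithms come arbitrarily close to this bound. Appendix A.1 proves both statements. We call an algorithm *asymptotically optimal* for $v$ if $\mathbb E[\mathrm{Reg}(T)]/\log T\to C(v,\mu)$ for every $\mu$.

### 3.2 Substitutes and complements

We say that $v$ satisfies *gross substitutes between bundles* if the following holds. Suppose that $x'$ is obtained from $x\in\mathbb R^K$ by increasing coordinate $j$, and that $f(\cdot,x)$ and $f(\cdot,x')$ have unique maximizers $A$ and $A'$. Then $A'\setminus A$ is contained in the bundle of $j$.

In words, making one bundle more attractive never brings in another. This is the condition of Kelso and Crawford (1982), applied to bundles. It is also known as M$^\natural$-concavity (Fujishige and Yang, 2003). It covers bases and independent sets of matroids, as well as concave bonuses on the numbers of arms in nested or disjoint categories (Murota, 2003).

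Two actions are *neighbors* if they are exactly the maximizers of $f(\cdot,x)$ for some $x\in\mathbb R^K$. The *entering sets at $A$* are the nonempty sets $B\setminus A$, where $B$ is a neighbor of $A$. Given an entering set $E$ at $A$, take the union of all entering sets at $A$ that meet $E$, and count its bundles. Let $\kappa(v)$ be the largest such count over all $A$ and $E$, with $\kappa(v)=1$ if there is only one action. Then $1\le\kappa(v)\le K$, and costs do not change $\kappa$.

A *fork* consists of three actions $A_0,A_1,A_2$ and two arms, labeled $1$ and $2$, such that:

- the three actions are exactly the maximizers of $f(\cdot,x)$ for some $x$;
- $A_0$ contains neither arm, $A_1$ contains arm 1 but not arm 2, and $A_2$ contains both.

**Lemma 2** (Geometry of the actions).

*(i) Let $A^*$ be optimal. For every action $A$ there are numbers $\alpha_B\ge0$, indexed by the neighbors $B$ of $A^*$, such that*

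$$\mathbf 1_{A\setminus A^*}=\sum_B\alpha_B\mathbf 1_{B\setminus A^*},\qquad \Delta_A\ge\sum_B\alpha_B\Delta_B. \tag{3}$$

*(ii) The valuation satisfies gross substitutes between bundles if and only if $\kappa(v)=1$.*

*(iii) If $\kappa(v)>1$, then there is a fork.*

If $\kappa(v)=1$, every entering set is one bundle, and (3) gives

$$\Delta_A\ge\sum_{G\subseteq A}\delta_G\qquad\text{for every action }A. \tag{4}$$

For the selection of any $L$ arms, this is the inequality with which Komiyama et al. (2015) explain the cost of simultaneous suboptimal draws.

## 4. Multiple-play Thompson Sampling Algorithm

We study the usual extension of MP-TS to a general structure, also called combinatorial TS.

> **Algorithm 1 (MP-TS for a valuation $v$).** In each round $t$:
> 1. Independently for each arm $i$, sample $\theta_i(t)\sim\mathrm{Beta}(1+s_i,\,1+N_i(t)-s_i)$, where $s_i$ is the total reward observed from arm $i$.
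> 2. Select $I(t)\in\arg\max_A f(A,\theta(t))$ and observe its arms.

Our negative result applies to a wider class. We call an algorithm *optimistic* if, for every $\mu$ and $\eta>0$, all but an expected $o(\log T)$ of the first $T$ rounds admit an admissible $h$ with

$$h(I(t))\ge\Delta_{I(t)}-\eta,\qquad \max_i N_i(t)\,d_i(h_i)\le(1+\eta)\log t. \tag{5}$$

Such an algorithm avoids actions that would remain suboptimal even if each of their arms reached its KL upper confidence bound. The radius $\log t$ is the one that gives optimality for a single play. The algorithm may choose among the remaining actions in any way. Lemma 3 below shows that MP-TS is optimistic.

A fork shows why optimism can fail. While the forecaster explores $A_2$, it may sample arm 1 often enough to rule out $A_1$. An optimistic algorithm then avoids $A_1$. Yet $A_1$ can be the cheaper way to sample arm 1, and those samples also help to rule out $A_2$.

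## 5. Optimal Regret Bound

**Theorem 1** (Characterization of optimality). *For a valuation $v$, the following are equivalent.*

*(a) $v$ satisfies gross substitutes between bundles.*

*(b) MP-TS is asymptotically optimal for $v^c$ for every $c\in\mathbb R^K$.*

*(c) For every $c\in\mathbb R^K$, some optimistic algorithm is asymptotically optimal for $v^c$.*

*If these conditions fail, there are $c$ and $\mu$, with a unique optimal action, at which every strongly consistent optimistic algorithm satisfies*

$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\ge1.003\,C(v^c,\mu)>0.$$

The optimal constant has a closed form. For a bundle $G$, let

$$D_G(y)=\inf\Big\{\sum_{i\in G}d_i(h_i):\ h\text{ admissible},\ h(G)\ge y\Big\}.$$

This function is convex. It tends to infinity as $y\uparrow H(G)$ and is infinite from there on. Hence $1/D_G$ is continuous on $(0,\infty)$.

**Theorem 2** (Regret under gross substitutes). *If (4) holds, and in particular if $\kappa(v)=1$, then MP-TS satisfies*

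$$\lim_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}=C(v,\mu)=\sum_{G:\,\delta_G>0}\frac{\delta_G}{D_G(\delta_G)}.$$

For the selection of any $L$ arms, this is the constant of Anantharam et al. (1987). The next theorem needs no assumption on the structure.

**Theorem 3** (Regret for an arbitrary valuation). *For every $v$ and $\mu$, MP-TS satisfies*

$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\le40\,\kappa(v)\,C(v,\mu).$$

*Conversely, for every $K\ge2$ and $\rho<K$, there is an instance with $K$ arms and $C(v,\mu)>0$ on which $\liminf\mathbb E[\mathrm{Reg}(T)]/\log T\ge\rho\,C(v,\mu)$.*

The characterization also has a version without costs or bonuses. A *subdivision* of a family of actions replaces each arm by a nonempty group of arms that are selected together.

**Corollary 1.** *Let $\mathcal A$ be a family of $L$-element sets whose bundles are single arms. With $v=0$ on all actions, MP-TS is asymptotically optimal on every subdivision of $\mathcal A$ if and only if $\mathcal A$ is the family of bases of a matroid.*

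## 6. Regret Analysis

We first describe the typical rounds of MP-TS and then prove the three theorems. Lemmas 1, 2, 3 and 5 and Corollary 1 are proved in the Appendix.

### 6.1 Additional notation

Fix $0<\eta<\min\{1/2,\min_iH_i\}$ such that $2K\eta$ is smaller than every positive gap. For $i\in I(t)$, let $h_i(t)$ be $(\theta_i(t)-\mu_i)^+$ rounded down to a multiple of $\eta$. Set $h_i(t)=0$ for $i\notin I(t)$. The vector $h(t)$ takes finitely many admissible values. Round $t$ is *regular* if

$$\sum_{i\in I(t)}h_i(t)\ge\Delta_{I(t)}-2K\eta,\qquad J_t(h(t))\le(1+\eta)\log t. \tag{6}$$

**Lemma 3** (Regular rounds). *Under MP-TS, the total number of irregular rounds has finite expectation.*

In a regular round $t\le T$ with a suboptimal action, some $i\in I(t)$ has $h_i(t)\ge\eta$, and so $N_i(t)\le(1+\eta)\log T/d_i(\eta)$. The number of such rounds is therefore deterministically $O(\log T)$. Thus MP-TS has logarithmic expected regret and is strongly consistent. It is optimistic by (6).

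We call round $t$ *tight* if there is an admissible $g$ such that

$$g(A)\le\Delta_A\ \text{ for all actions }A,\qquad g(I(t))\ge\Delta_{I(t)}-4K\eta,\qquad J_t(g)\le\log t. \tag{7}$$

The first condition implies that $g$ vanishes on the free arms and that $g(G)\le\delta_G$ for every bundle. The next proof uses the lower bound to obtain an upper bound, an idea that also appears in Luedtke et al. (2019).

**Lemma 4** (Tight rounds). *Under MP-TS, the expected regret of the rounds $t\le T$ that are not tight is at most $a\eta\log T+o(\log T)$, where $a$ does not depend on $\eta$.*

*Proof.* Consider the finitely many vectors $g=(1-2\eta)h$, where $h$ is a possible value of $h(t)$. Let $\mathcal E_T$ be the event that the conclusion of Lemma 1 holds for each of these vectors that satisfies $g(A)>\Delta_A$ for some $A$. Then $\Pr(\mathcal E_T)\to1$.

On $\mathcal E_T$, take a regular round $t\in[T^\eta,T]$ and put $g=(1-2\eta)h(t)$. Convexity gives

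$$J_t(g)\le(1-2\eta)(1+\eta)\log t\le(1-\eta)\log t.$$

Hence $g(A)\le\Delta_A$ for all $A$. Scaling reduces the sum of the coordinates by at most $2K\eta$, so (6) gives the middle condition of (7). The round is tight.

Three kinds of rounds remain. Irregular rounds cost $O(1)$ in expectation. Rounds before $T^\eta$ cost at most $a\eta\log T+O(1)$, since the expected regret is logarithmic. Regular rounds outside $\mathcal E_T$ cost $\Pr(\mathcal E_T^c)\,O(\log T)=o(\log T)$. ∎

### 6.2 Proof of Theorem 2

Let $\delta_G>0$. Every admissible $h$ supported on $G$ with $h(G)>\delta_G$ is confusing. Therefore each feasible $n$ in (2) satisfies $\sum_{A\supseteq G}n_A\ge1/D_G(\delta_G)$. Together with (4), this gives

$$C(v,\mu)\ge\sum_{G:\,\delta_G>0}\frac{\delta_G}{D_G(\delta_G)}.$$

Now consider a tight round with $I=I(t)$. By (4) and (7),

$$\sum_{G\subseteq I}\delta_G\le\Delta_I\le\sum_{G\subseteq I}g(G)+4K\eta\le\sum_{G\subseteq I}\delta_G+4K\eta.$$

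There are finitely many actions, so for small $\eta$ this forces $\Delta_I=\sum_{G\subseteq I}\delta_G$. It also gives $g(G)\ge\delta_G-4K\eta$ for every $G\subseteq I$, and hence

$$N_G(t)\,D_G(\delta_G-4K\eta)\le\log T.$$

The total regret of the tight rounds is consequently at most

$$\sum_{G:\,\delta_G>0}\delta_G\Big(\frac{\log T}{D_G(\delta_G-4K\eta)}+1\Big).$$

Apply Lemma 4, let $T\to\infty$, and then let $\eta\to0$. The resulting upper bound matches the lower bound. ∎

### 6.3 Proof of Theorem 1

Lemma 2(ii) and Theorem 2 show that (a) implies (b). Since MP-TS is optimistic, (b) implies (c). It remains to construct the stated instance when (a) fails.

**The instance.** By Lemma 2 there is a fork $A_0,A_1,A_2$ at some $x$. For small $\tau>0$, set

$$\mu_1=\tau^2,\qquad \mu_2=1-\tau,\qquad \mu_i=1-\tau^2\quad(i\ge3),$$

and choose $c$ so that $\mu-c=x-1.7\tau e_1-0.3\tau e_2$. Every action outside the fork has a gap bounded below by a positive constant independent of $\tau$.

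In this subsection, $o(1)$ refers to $\tau\to0$. We use only the following three properties, the last of which follows from (1).

- **(F1)** $A_0$ is optimal, $\Delta_{A_1}=(1.7+o(1))\tau$ and $\Delta_{A_2}=(2+o(1))\tau$. All other gaps are at least $(3-o(1))\tau$.
- **(F2)** $H_2=\tau$ and $\sum_{i\ge3}H_i=o(\tau)$.
- **(F3)** Uniformly in $y$, we have $d_1(\tau y)=\tau(y+o(1))$ on $[0,2]$ and $d_2(\tau y)=\tau(\varphi(y)+o(1))$ on $[0,1)$.

Suppose that an admissible $h$ satisfies $h(A)\ge\Delta_A-\eta$, where $A\ne A_0$ and $0\le\eta\le\tau/4$. By (F1) and (F2), $A$ contains arm 1, and

$$\begin{aligned}
h_1+h_2&\ge(2-o(1))\tau-\eta&&\text{if }A=A_2,\\
h_1&\ge(1.7-o(1))\tau-\eta&&\text{if }A\ne A_2.
\end{aligned}\tag{8}$$

In both cases $h_1\ge\tau/2$.

**An upper bound on $C(v^c,\mu)$.** For $r>0$, define

$$R(r)=\min_{0\le y<1}\{2-y+r\varphi(y)\}=1+r\log(1+1/r).$$

The minimum is attained at $y=1/(1+r)$. We have $R(0.8)=1.6487\ldots$ and $R(1)=1.6931\ldots$, both smaller than $1.7$. By (8) with $\eta=0$ and by (F3), every confusing $h$ satisfies

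$$d_1(h_1)+0.8\,d_2(h_2)\ge\tau(R(0.8)-o(1)).$$

Thus a total mass of $1/[\tau(R(0.8)-o(1))]$, divided between $A_2$ and $A_1$ in proportions $0.8$ and $0.2$, is feasible in (2). For small $\tau$,

$$C(v^c,\mu)\le\frac{0.8\cdot2+0.2\cdot1.7}{R(0.8)}+o(1)<1.177. \tag{9}$$

**The regret of an optimistic algorithm.** Choose $h^\circ$ supported on arms 1 and 2, with $h_2^\circ=\tau/2$, $h_1^\circ=(1.5+o(1))\tau$ and $h^\circ(A_2)>\Delta_{A_2}$. This vector is confusing, so $C(v^c,\mu)>0$. Put

$$D^\circ=d_1(h_1^\circ)+d_2(h_2^\circ)=\tau(R(1)+o(1)).$$

Fix a small $\tau$, and then a small $\eta>0$. Constants in $O(\cdot)$ may now depend on $\tau$. Call a round *exceptional* if it admits no $h$ satisfying (5). By Lemma 1 and Markov's inequality, the following two statements hold together with probability tending to one:

- $J_t(h^\circ)>(1-\eta)\log t$ for all $t\in[T^\eta,T]$;
- at most $\eta^2\log T$ of the first $T$ rounds are exceptional.

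Work on this event. Every nonexceptional round that draws arm 2 also draws arm 1. Hence $N_2(t)\le N_1(t)+\eta^2\log T$, and

$$N_1(t)\ge\frac{(1-O(\eta))\log t}{D^\circ}\qquad(T^\eta\le t\le T). \tag{10}$$

By (5) and (8), a nonexceptional round with $I(t)\notin\{A_0,A_2\}$ requires

$$N_1(t)\le\frac{(1+\eta)\log t}{d_1\big((1.7-o(1))\tau-\eta\big)}.$$

Since $R(1)<1.7$, this contradicts (10) for small $\tau$ and $\eta$. So every nonexceptional draw of arm 1 during $[T^\eta,T]$ comes from $A_2$.

Before $T^\eta$, arm 1 is drawn $O(\eta\log T)$ times, because a nonexceptional draw requires $N_1(t)\le2\log t/d_1(\tau/2)$. By (10), $A_2$ is therefore selected at least $(1/D^\circ-O(\eta))\log T$ times. Letting $\eta\to0$ gives

$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\ge\frac{\Delta_{A_2}}{D^\circ}=\frac2{R(1)}+o(1)>1.181.$$

Comparison with (9) completes the proof. ∎

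### 6.4 Proof of Theorem 3

For $\gamma>0$, let $u_i(\gamma)\in(0,H_i)$ be the unique positive solution of $d_i(u)=\gamma u$. For a set $E$ of arms and $0<y<H(E)$, define $\gamma_E(y)$ by

$$\sum_{i\in E}u_i(\gamma_E(y))=y.$$

Set $\gamma_E(y)=\infty$ for $y\ge H(E)$. Then $\gamma_E$ is nondecreasing and $1/\gamma_E$ is continuous on $(0,\infty)$. The following inequality holds uniformly in the means, which is why Theorem 3 has an absolute constant.

**Lemma 5.** *Let $g$ be admissible with $y=g(E)>0$. If $S\subseteq E$ and $g(S)\ge y/2$, then*

$$\sum_{i\in S}d_i(g_i)\ge\frac{y\,\gamma_E(y)}{20}.$$

Fix an optimal action $A^*$ and one decomposition (3) for each action. For a neighbor $B$ of $A^*$ with $\Delta_B>0$, let $E_B$ be its set of nonfree arms, and put $\gamma_B=\gamma_{E_B}(\Delta_B)$.

Below, $G$ ranges over the bundles with $\delta_G>0$. By (3), each is contained in a neighbor of $A^*$. Let $B(G)$ be such a neighbor with the smallest $\gamma_B$. We compare both the regret and $C(v,\mu)$ with

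$$\Gamma=\sum_G\frac1{\gamma_{B(G)}}.$$

**Step 1: the regret coefficient is at most $40\Gamma$.** Consider a tight round, and decompose $I=I(t)$ by (3). Since $g$ vanishes on $A^*$, we have $g(I)=\sum_B\alpha_Bg(B)$. Hence

$$\sum_B\alpha_B\big(\Delta_B-g(B)\big)\le\Delta_I-g(I)\le4K\eta.$$

Every summand is nonnegative. There is therefore a constant $b$, independent of $\eta$ and $t$, such that

$$g(B)\ge y_B:=\Delta_B-b\eta\qquad\text{whenever }\alpha_B>0.$$

Take $\eta$ small enough that $y_B>0$ whenever $\Delta_B>0$. For these neighbors, define

$$M_B=\frac{20}{y_B\,\gamma_{E_B}(y_B)},\qquad m_G=\max_{B\supseteq G}M_B.$$

Let $U$ be the union of the bundles with $N_G(t)\le m_G\log T$. We claim that $g(B)\le2g(B\cap U)$ whenever $\alpha_B>0$.

If $\Delta_B=0$, then $g(B)=0$ and the claim is clear. Otherwise, every arm in $S=E_B\setminus U$ has been drawn more than $M_B\log T$ times. If $g(S)\ge g(B)/2$, Lemma 5 gives $J_t(g)>\log T$, contrary to (7). This proves the claim.

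Multiplying by $\alpha_B$ and summing gives

$$\Delta_I-4K\eta\le g(I)\le2g(I\cap U)\le2\sum_{G\subseteq I\cap U}\delta_G.$$

For a suboptimal $I$, the left side is at least $(1-O(\eta))\Delta_I$. Each $G$ lies in $I\cap U$ in at most $m_G\log T+1$ rounds. The tight rounds thus cost at most

$$(2+O(\eta))\sum_G\delta_G\,(m_G\log T+1).$$

Since $\delta_G\le\Delta_B$ for $B\supseteq G$, the limit of $\delta_Gm_G$ as $\eta\to0$ is at most $20/\gamma_{B(G)}$. Lemma 4 now yields $\limsup\mathbb E[\mathrm{Reg}(T)]/\log T\le40\Gamma$.

**Step 2: $\Gamma\le\kappa(v)C(v,\mu)$.** Let $n$ be feasible in (2), and write $n_i=\sum_{A\ni i}n_A$. For a neighbor $B$ with $\gamma_B<\infty$, let $u^B$ have coordinates $u_i(\gamma_B)$ on $E_B$ and zero elsewhere. Then $u^B(B)=\Delta_B$.

Let $s\in(0,1]$ be the largest number for which $w^B=s\,u^B$ satisfies $w^B(A)\le\Delta_A$ for all actions $A$. Slightly larger multiples of $u^B$ are confusing. By continuity and then convexity,

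$$1\le\sum_in_i\,d_i(w_i^B)\le\gamma_B\sum_in_iw_i^B. \tag{11}$$

Set $w^B=0$ when $\gamma_B=\infty$, and let $w=\sum_Gw^{B(G)}$.

Fix any neighbor $B'$ of $A^*$. A bundle $G$ contributes to $w(B')$ only if the entering set $B(G)\setminus A^*$, which contains $G$, meets $B'\setminus A^*$. At most $\kappa(v)$ bundles have this property, and each contributes at most $\Delta_{B'}$. Thus $w(B')\le\kappa(v)\Delta_{B'}$.

By (3), $w(A)\le\kappa(v)\Delta_A$ for every action. Together with (11), this gives

$$\Gamma\le\sum_in_iw_i=\sum_An_A\,w(A)\le\kappa(v)\sum_An_A\Delta_A.$$

Taking the infimum over $n$ proves the upper bound in the theorem.

**Step 3: ratios close to $K$.** Fix $\beta>0$ and give every arm mean $\tau^2$. Let the actions be $\emptyset$, the singletons, and $[K]$. Choose $v$ so that their gaps are $0$, $\tau$, and $(1+\beta)\tau$, respectively. By (1), $d_1(\tau y)=\tau(y+o(1))$ as $\tau\to0$, uniformly for bounded $y$.

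Every confusing $h$ has $h([K])>\tau$, and hence $\sum_id_i(h_i)\ge Kd_1(\tau/K)$. Placing all the mass in (2) on $[K]$ gives

$$0<C(v,\mu)\le\frac{(1+\beta)\tau}{Kd_1(\tau/K)}=1+\beta+o(1).$$

For MP-TS, Lemma 1 shows that, with probability tending to one,

$$N_i(t)\ge\frac{(1-\eta)\log t}{d_1(\tau+\eta)}\qquad\text{for all }i\text{ and all }t\in[T^\eta,T].$$

On this event, a regular round in $[T^\eta,T]$ that selects $[K]$ would have

$$\frac{J_t(h(t))}{\log t}\ge\frac{(1-\eta)\,K\,d_1\big((1+\beta)\tau/K-2\eta\big)}{d_1(\tau+\eta)}.$$

For small $\tau$ and then small $\eta$, the right side exceeds $1+\eta$, contrary to (6). So $[K]$ is selected only in irregular rounds or before $T^\eta$, and these selections number $O(\eta\log T)+O(1)$ in expectation. All other draws come from singletons. Letting $\eta\to0$, we obtain

$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\ge\frac{K\tau}{d_1(\tau)}=K-o(1).$$

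Taking $\beta$ and then $\tau$ small completes the proof. ∎

## 7. Discussion

The optimality of MP-TS for selecting $L$ arms comes from the fact that the arms are substitutes. Any complementarity between distinct bundles produces an instance on which the lower bound can be attained only by selecting an action that has already been ruled out. For TS the resulting loss is at most linear in $K$, whereas in linear bandits the loss of optimism is unbounded in a fixed dimension.

Our results concern the coefficient of $\log T$. The additive terms can be exponential in $K$, which is unavoidable for this algorithm on general structures (Wang and Chen, 2018; Zhang and Combes, 2021). We have not optimized the constants $40$ and $1.003$. Two questions remain open.

- **A fixed structure:** Theorem 1 ranges over costs, and Corollary 1 ranges over subdivisions. We do not characterize optimality for one fixed family at zero cost, nor do we determine the worst ratio for each valuation.
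- **Other reward distributions:** Section 6.3 and Lemma 5 use the shape of the Bernoulli divergence. The boundary and the worst ratio may differ for other exponential families.

## A. Appendix

### A.1 Proof of Lemma 1 and sharpness of the lower bound

Fix $\beta\in(0,1)$ and let $\mathcal E=\{J_t(h)\le(1-\beta)\log t\}$. On $\mathcal E$, the arms in the support of $h$ have been drawn $O(\log t)$ times. Since $\Phi(\mu+h)>\Phi(\mu)$, every action that is optimal for $\mu+h$ contains one of these arms. The regret under $\mu+h$ is therefore $\Omega(t)$ on $\mathcal E$. Strong consistency gives $\Pr_{\mu+h}(\mathcal E)=o(t^{-1+\beta/2})$.

By the strong law of large numbers, the log-likelihood ratio of $\mu$ against $\mu+h$ is at most $(1-\beta/2)\log t$ on $\mathcal E$, apart from an event of $\Pr_\mu$-probability $o(1)$. Hence

$$\Pr\nolimits_\mu(\mathcal E)\le t^{1-\beta/2}\Pr\nolimits_{\mu+h}(\mathcal E)+o(1)\to0.$$

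Choose $\beta$ with $(1-\beta)/(1+\beta)>1-\eta$. Apply this conclusion at the finitely many times $\lceil T^{\eta(1+\beta)^k}\rceil$, where $k\ge0$ and $\eta(1+\beta)^k\le1$. Since $J_t(h)$ is nondecreasing in $t$, the lemma follows. ∎

**The lower bound.** Suppose that $\liminf\mathbb E[\mathrm{Reg}(T)]/\log T$ is finite. Pass to a subsequence attaining it along which the expected count of each suboptimal action, divided by $\log T$, converges to some $n_A$. Lemma 1 shows that $n$ is feasible in (2), so the limit is at least $C(v,\mu)$.

**Sharpness.** Fix $\mu$ and a nearly optimal feasible $n$ with positive entries. Follow a deterministic schedule that selects each suboptimal action $A$ a total of $(n_A+o(1))\log t$ times by round $t$, and otherwise cycles through the optimal actions. Switch permanently to a fresh run of MP-TS once some empirical mean differs from $\mu_i$ by more than $MN_i(t)^{-1/4}$.

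Under $\mu$, Hoeffding's inequality makes the probability of a switch arbitrarily small for large $M$. The regret coefficient is then arbitrarily close to $C(v,\mu)$. To check strong consistency, consider other means $\lambda$.

- If $\lambda$ differs from $\mu$ on a free arm, the switching time has finite expectation.
- If they agree on the free arms and $\Phi(\lambda)=\Phi(\mu)$, the schedule has logarithmic regret.
- Otherwise $(\lambda-\mu)^+$ is confusing. By the Chernoff bound and (2), the probability of no switch by round $t$ is at most $t^{-1+o(1)}$.

In each case the expected regret is at most $T^{o(1)}$.

### A.2 Proof of Lemma 2

Let

$$Q=\mathrm{conv}\{(\mathbf 1_A,v(A)):A\text{ is an action}\}+\{(0,-s):s\ge0\}.$$

The vertices of $Q$ correspond to the actions. Its bounded faces correspond to the sets of maximizers of $f(\cdot,x)$. In particular, its bounded edges join neighbors.

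**(i)** The tangent cone of $Q$ at any action $A_0$ is generated by the edges to its neighbors and the downward direction. For every action $A$, there are thus $\alpha_B,s\ge0$ with

$$\big(\mathbf 1_A-\mathbf 1_{A_0},\ v(A)-v(A_0)\big)=\sum_B\alpha_B\big(\mathbf 1_B-\mathbf 1_{A_0},\ v(B)-v(A_0)\big)-(0,s). \tag{12}$$

Take $A_0=A^*$. Restricting to the arms outside $A^*$ gives the identity in (3). Taking the inner product with $(\mu,1)$ gives the inequality.

**(ii)** Assume gross substitutes between bundles. Let $A$ and $B$ be neighbors at $x$, and let $j\in B\setminus A$. A small decrease of $x_j$ makes $A$ the unique maximizer, and a small increase makes $B$ the unique maximizer. Hence $B\setminus A$ is the bundle of $j$. Every entering set is one bundle, so $\kappa(v)=1$.

Conversely, suppose that increasing $x_j$ changes the unique maximizer from $A$ to $A'\ne A$. Then $A$ is the unique best action without $j$, and $A'$ is the unique best action with $j$. Neither statement depends on $x_j$. At an intermediate value of $x_j$ they are exactly the two maximizers, so they are neighbors. If $\kappa(v)=1$, then $A'\setminus A$ is the bundle of $j$.

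**(iii)** Suppose that there is no fork. Fix an action $A$ and an arm $i\notin A$. We show that all entering sets at $A$ containing $i$ are equal.

Take a bounded cross-section of the tangent cone at $A$. This is a polytope whose vertices and edges correspond to the edges and two-dimensional faces of $Q$ at $A$. Coordinate $i$ is positive exactly at the vertices that represent neighbors containing $i$. These vertices induce a connected graph: each has an increasing edge path to the face on which coordinate $i$ is maximal, and the graph of that face is connected.

It therefore suffices to consider two neighbors $B,B'\ni i$ whose edges span a two-dimensional face. The vectors $\mathbf 1_B-\mathbf 1_A$ and $\mathbf 1_{B'}-\mathbf 1_A$ are distinct and both have $i$-th coordinate 1, so they are linearly independent. The face thus contains no vertical direction and is bounded.

The indicator of any action on this face has the form

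$$\mathbf 1_A+p(\mathbf 1_B-\mathbf 1_A)+p'(\mathbf 1_{B'}-\mathbf 1_A),\qquad p,p'\ge0.$$

Coordinate $i$ forces $p+p'\in\{0,1\}$. A segment between two 0–1 vectors contains no third such vector, so the actions on the face are exactly $A,B,B'$. If $B\setminus A\ne B'\setminus A$, then $i$ and an arm in the symmetric difference give a fork. Hence $B\setminus A=B'\setminus A$.

The entering sets at $A$ are therefore pairwise equal or disjoint. By (12), two arms in the same entering set belong to exactly the same actions. Each entering set is thus one bundle, and $\kappa(v)=1$. ∎

### A.3 Proof of Lemma 3

Generate the reward sequence of every arm in advance. Let $\hat\mu_{i,n}$ and $\pi_{i,n}$ be the empirical mean and the posterior after the first $n$ rewards of arm $i$. Let $\Pr_t$ denote probability conditional on all reward sequences and on all posterior samples before round $t$. Under $\Pr_t$, the samples $\theta_i(t)$ are independent with laws $\pi_{i,N_i(t)}$.

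We use Pinsker's inequality $d(p,q)\ge2(p-q)^2$ and the posterior bound

$$\pi_{i,n}([y,1])\le e^{-n\,d(\hat\mu_{i,n},\,y)}\qquad(\hat\mu_{i,n}<y<1). \tag{13}$$

The latter follows from the Beta–binomial identity and the Chernoff bound (Agrawal and Goyal, 2013; Komiyama et al., 2015).

**Underestimation.** We adapt the comparison argument of Agrawal and Goyal (2013). Its extension to sets of arms is due to Wang and Chen (2018) and Perrault et al. (2020).

Choose $0<\varepsilon<\eta/K$ so that each interval $W_i=(\mu_i-\varepsilon,\mu_i+\varepsilon)$ lies in $(0,1)$. Put $r_{i,n}=1/\pi_{i,n}(W_i)-1$. We first prove

$$\sum_{n\ge0}\mathbb E[r_{i,n}]<\infty. \tag{14}$$

Each term is finite, so we consider large $n$. Let $b(s;n,y)$ be the binomial mass function. After $s$ successes, the posterior density at $y$ is $(n+1)b(s;n,y)$. Writing $z=s/n$, we have $b(s;n,y)=b(s;n,z)e^{-nd(z,y)}$.

If $|z-\mu_i|\le\varepsilon/2$, the posterior mass outside $W_i$ is at most $(n+1)e^{-n\varepsilon^2/2}$. For large $n$, $r_{i,n}$ is at most twice this quantity.

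If $z>\mu_i+\varepsilon/2$, then for $y\in[\mu_i+\varepsilon/4,\mu_i+\varepsilon/2]$,

$$d(z,\mu_i)-d(z,y)\ge d(y,\mu_i)\ge\varepsilon^2/8,$$

because the left side increases with $z$. Consequently,

$$\pi_{i,n}(W_i)\ge(n+1)\,\frac\varepsilon4\,e^{n\varepsilon^2/8}\,b(s;n,\mu_i).$$

The case $z<\mu_i-\varepsilon/2$ is symmetric. These values of $s$ together contribute at most $(4/\varepsilon)e^{-n\varepsilon^2/8}$ to $\mathbb E[r_{i,n}]$. This proves (14).

Write $\theta=\theta(t)$. For $Z\subseteq[K]$, let $\theta^Z$ be $\theta$ with its coordinates in $Z$ replaced by those of $\mu$. Choose $Z$ to maximize $\Phi(\theta^Z)-\eta|Z|$.

If $Z=\emptyset$, comparison with $Z=[K]$ gives $f(I(t),\theta)\ge\Phi(\mu)-K\eta$. Since $\theta_i\le\mu_i+h_i(t)+\eta$ on $I(t)$, the first inequality in (6) holds.

If $Z\ne\emptyset$, then $\Phi(\theta^{Z\setminus\{i\}})\le\Phi(\theta^Z)-\eta$ for every $i\in Z$. This implies $\theta_i\le\mu_i-\eta$, so that $\theta_i\notin W_i$ for every $i\in Z$. It also implies the event

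$$\mathcal S_Z=\big\{f(A,\theta^Z)\le\Phi(\theta^Z)-\eta\ \text{ for all actions }A\not\supseteq Z\big\}.$$

For fixed $Z$, this event depends only on the samples outside $Z$. If it holds and $\theta_i\in W_i$ for all $i\in Z$, then $Z\subseteq I(t)$, because $K\varepsilon<\eta$. Independence gives

$$\Pr\nolimits_t\big(\mathcal S_Z,\ \theta_i\notin W_i\text{ for all }i\in Z\big)\le\Pr\nolimits_t\big(Z\subseteq I(t)\big)\prod_{i\in Z}r_{i,N_i(t)}.$$

Each count vector $(N_i(t))_{i\in Z}$ occurs in at most one round with $Z\subseteq I(t)$. After summing over $t$ and taking expectations, the right side is therefore at most

$$\mathbb E\Big[\prod_{i\in Z}\sum_nr_{i,n}\Big]=\prod_{i\in Z}\sum_n\mathbb E[r_{i,n}]<\infty.$$

Summing over nonempty $Z$ bounds the expected number of failures of the first inequality in (6).

**Overestimation.** Fix a possible value $h\ne0$ of $h(t)$, with support $Z$. Choose $\beta>0$ with $(1-2\beta)(1+\eta)>1$.

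By Hoeffding's inequality, the last $n$ at which $\hat\mu_{i,n}$ differs from $\mu_i$ by a given positive amount has finite expectation. By (13), for each $i\in Z$ there is then a variable $L_i\ge0$ of finite expectation, determined by the reward sequence, such that

$$\pi_{i,n}([\mu_i+h_i,1])\le e^{-(1-\beta)n\,d_i(h_i)}\qquad(n\ge L_i).$$

Put $\Lambda=\sum_{i\in Z}L_id_i(h_i)$. In every round,

$$\Pr\nolimits_t(h(t)=h)\le\exp\big(-(1-\beta)J_t(h)+\Lambda\big).$$

Each round with $h(t)=h$ increases $J_t(h)$ by the positive constant $\sum_{i\in Z}d_i(h_i)$. The number of these rounds with $J_t(h)<\Lambda/\beta$ thus has finite expectation.

If instead $J_t(h)\ge\max\{\Lambda/\beta,(1+\eta)\log t\}$, the last display is at most $t^{-(1-2\beta)(1+\eta)}$, which is summable. Summing over the finitely many $h$ bounds the expected number of failures of the second inequality in (6). ∎

### A.4 Proof of Lemma 5

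Write $\gamma=\gamma_E(y)$ and $u_i=u_i(\gamma)$. Denote the bracket in (1) by

$$a_i(p)=p^2\int_0^1\frac{r\,dr}{\mu_i+rp}.$$

Then $0\le a_i(p)\le p$, and $a_i(sp)\ge s^2a_i(p)$ for $s\in[0,1]$. Also $\varphi(z)=\sum_{k\ge2}z^k/k$, so $\varphi(z)/z$ is increasing.

**Case $\gamma\le2$.** Fix $i\in E$ and let $z=u_i/H_i$. By (1), $\varphi(z)/z\le\gamma\le2$. The power series gives

$$\varphi(z)\le z^2/2+z\varphi(z)\le5z^2/2.$$

For $s\in[0,1]$ we obtain $\varphi(sz)\ge s^2z^2/2\ge s^2\varphi(z)/5$, and hence $d_i(su_i)\ge s^2\gamma u_i/5$. For $s\ge1$, convexity gives $d_i(su_i)\ge s\gamma u_i$.

Both bounds are at least $(s-1/4)\gamma u_i/5$. Taking $s=g_i/u_i$ and summing over $S$ yields

$$\sum_{i\in S}d_i(g_i)\ge\frac\gamma5\Big(g(S)-\frac{u(S)}4\Big)\ge\frac{\gamma y}{20}.$$

**Case $\gamma>2$.** Let $z=y/H(E)$. Some $i\in E$ has $u_i/H_i\le z$. For this arm, (1) gives

$$\gamma\le1+\frac{\varphi(z)}z=\frac{-\log(1-z)}z.$$

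Since $H(S)-g(S)\le H(E)-y$ and $g(S)\ge y/2$,

$$\frac{g(S)}{H(S)}\ge z':=\frac z{2-z}.$$

By concavity, $\log(1-z/2)\ge-z\log2$. Therefore

$$-\log(1-z')=-\log(1-z)+\log(1-z/2)\ge z(\gamma-\log2).$$

As $z'\le z$ and $\gamma>2$, it follows that $\varphi(z')/z'\ge\gamma-\log2-1\ge\gamma/10$. Finally, (1) and Jensen's inequality give

$$\sum_{i\in S}d_i(g_i)\ge H(S)\,\varphi\Big(\frac{g(S)}{H(S)}\Big)\ge g(S)\,\frac{\varphi(z')}{z'}\ge\frac{\gamma y}{20}.\qquad∎$$

### A.5 Proof of Corollary 1

A nonempty family of equal-sized sets is the family of bases of a matroid if and only if every edge of the convex hull of its indicator vectors exchanges one element for another (Gelfand et al., 1987). Under the assumptions of the corollary, this says exactly that $\kappa=1$. Subdivision does not change $\kappa$, so Theorem 2 proves sufficiency.

If $\mathcal A$ is not such a family, Lemma 2 gives a fork at some $x$. The vectors with these three maximizers are defined by homogeneous rational equations and strict inequalities. We may therefore take $x$ to be integral, with every other action at least $30$ below the maximum. Adding a constant to all coordinates changes no gap.

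For a large integer $m$, put

$$y_i=x_i+2m-17\cdot\mathbf 1\{i=1\}-3\cdot\mathbf 1\{i=2\}.$$

Construct a subdivision as follows.

- Replace arm 1 by $m$ arms of mean $m^{-2}$ and $y_1$ padding arms.
- Replace arm 2 by $m$ arms of mean $1-10/m$ and $y_2-m+10$ padding arms.
- Replace each other arm $i$ by $y_i$ padding arms.

Give every padding arm mean $1-m^{-2}$. The total mean of the group replacing arm $i$ is then $y_i+O(1/m)$. The sum of $H_j$ over all padding arms is $O(1/m)$.

Treat each of the two sets of $m$ identical arms as one arm. By convexity, the smallest divergence for a total increase $p$ is $m\,d_j(p/m)$, where $j$ is any member, and it is attained by raising all members equally. By (1), for $p=10z$ these two divergences are $10z+o(1)$ and $10\varphi(z)+o(1)$ as $m\to\infty$, uniformly on the ranges in (F3).

Thus (F1)–(F3) hold with $\tau=10$, where $o(1)$ now refers to $m\to\infty$. The second inequality in (6) bounds the sum of the divergences, so MP-TS satisfies (5) for these merged arms. The argument of Section 6.3 applies and shows that, for large $m$, the regret coefficient of MP-TS is at least $1.003$ times the lower bound. ∎
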